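# Undecidability of Termination and Convergence Factors for the Gradient Method with Selection Technique

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tian, Jiang and Shi proved that a gradient method with selection technique converges weakly for the multiple-sets split equality problem. We show that this theorem cannot be refined to an effective criterion for finite termination or to an effective formula for the linear rate. We consider exact arithmetic, prescribed rational starting points and a constant rational parameter $\lambda\in(0,4)$. For rational half-space constraints, termination is decidable if and only if $\lambda<2$. For each $\lambda\ge2$, there is one finite-dimensional problem on which the length of the terminating runs has no computable bound. For each $\lambda$, it is undecidable whether the convergence factor is close to $|1-\lambda/2|$ or close to $1$, and the factor can be a noncomputable real number. The results also hold for the Agmon–Motzkin–Schoenberg relaxation method with parameter $\lambda/2$.

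**Keywords:** multiple-sets split equality problem; selection technique; relaxation method; finite termination; undecidability

## 1. Introduction

Many inverse problems ask for two constrained unknowns whose linear images agree. Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ be closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The multiple-sets split equality problem (MSSEP) is to

$$\text{find}\quad x\in\bigcap_{i=1}^tC_i,\quad y\in\bigcap_{i=1}^tQ_i\quad\text{such that}\quad Ax=By. \tag{1}$$

With $w=(x,y)$, $S_i=C_i\times Q_i$ and $G=[A,-B]$, its solution set is $\Omega=\ker G\cap\bigcap_iS_i$. We assume that $\Omega\neq\emptyset$.

Tian, Jiang and Shi [1] solve (1) by a gradient method that uses only the set $S_i$ farthest from the current iterate. It is recalled below as Algorithm 1; see [2] for the split feasibility version. The method stops when it reaches a solution, and otherwise it converges weakly [1, Theorem 1]. Plots of $\|Ax_n-By_n\|$ are offered in [1] as evidence of fast convergence.

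A sharper theorem would say which runs stop and how fast the others converge. To make the second question precise, we say that an infinite run has *convergence factor* $\varrho$ if

$$\lim_{n\to\infty}\|Ax_n-By_n\|^{1/n}=\lim_{n\to\infty}\operatorname{dist}(w_n,\Omega)^{1/n}=\varrho .$$

Both questions have a history in a special case. If $A=B=I$, $Q_i=C_i$ and $x_0=y_0$, then Algorithm 1 with parameter $\lambda$ gives $w_n=(x_n,x_n)$, where

$$x_{n+1}=x_n-\gamma\,(x_n-P_{C_{i(n)}}x_n),\qquad \gamma=\lambda/2, \tag{2}$$

and $C_{i(n)}$ is the set farthest from $x_n$. For half-spaces in $\mathbb R^d$, this is the *relaxation method* of Agmon [3] and Motzkin and Schoenberg [4]. For hyperplanes through the origin and $\gamma=1$, it is the greedy Kaczmarz method, or matching pursuit.

Suppose that the half-spaces have a common interior point. Then (2) terminates for $\gamma=2$ [4], and also for $\gamma$ sufficiently close to $2$, depending on the system [5]. The method can need exponentially many iterations [6,7]. Upper bounds for its linear rate go back to [3]. Borodin and Kopecká [8] compare rate bounds for remotest and cyclic projections, and point out that this does not compare the rates themselves. Chaotic behavior of matching pursuit was studied in [9].

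We prove the following for rational data and rational $\lambda$.

- For every $\lambda\in[2,4)$, termination from a given point is undecidable, even for one fixed family of half-spaces with a common interior point (Theorem 1). Thus the exponential lower bounds give way to the absence of any computable bound. The range of $\lambda$ is exact: for $\lambda<2$ a run cannot stop after its initial point, and for $\lambda=4$ the theorem of [4] applies to (2).
- For every $\lambda\in(0,4)$, no algorithm distinguishes convergence factors near $|1-\lambda/2|$ from factors near $1$ (Theorem 2).
- For every $\lambda\in(0,4)$, some run has a noncomputable convergence factor (Theorem 3).

The proofs simulate counter programs. Storing a counter as a power of a fixed number is a standard device for piecewise affine maps [10,11]. In those works the affine pieces and their domains can be chosen freely. Here each piece must be a relaxed orthogonal projection with a prescribed parameter, and the distances dictate its domain. The main task is to meet these restrictions. To our knowledge, the results are new for (2) as well.

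Section 2 collects the tools, Section 3 contains the constructions and the theorems, and Section 4 discusses their scope.

## 2. Preliminaries

Throughout, $\lambda\in(0,4)$ is rational and $\gamma=\lambda/2$. For nonzero $a,x\in\mathbb R^d$, put

$$\sigma(a,x)=\frac{\langle a,x\rangle}{\|a\|\|x\|},\qquad R_ax=x-\gamma\frac{\langle a,x\rangle}{\|a\|^2}\,a .$$

A *system* is a finite family of nonzero rational vectors $a_i$, called *normals*. It defines half-spaces $\{x:\langle a_i,x\rangle\le0\}$ and hyperplanes $\{x:\langle a_i,x\rangle=0\}$. We say that $a_i$ *leads at* $x$ if the *gap*

$$\sigma(a_i,x)-\max_{l\ne i}|\sigma(a_l,x)|$$

is positive. In that case, for half-spaces and hyperplanes alike, (2) selects $i$ without a tie and moves $x$ to $R_{a_i}x$. Leaders are unchanged when $x$ is multiplied by a positive number. The symbol $\asymp$ means that the ratio of two quantities stays between positive constants.

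A *counter program* is a finite directed graph with a starting vertex, acting on counters $\mathbf N=(N_1,\dots,N_D)\in\mathbb N^D$. At most one vertex, the *halting vertex*, has no outgoing edge. Every other vertex is of one of two kinds.

- It has one outgoing edge, labeled $\mathrm{inc}_k$, $\mathrm{dec}_k$, skip or mark. The first two change $N_k$ by $\pm1$. The last two leave the counters alone.
- It is a *test*, with two outgoing edges $\mathrm{zero}_k$ and $\mathrm{pos}_k$, taken when $N_k=0$ and $N_k>0$, respectively.

On *input* $N$, the counters start at $(N,0,\dots,0)$. We consider only programs that never decrement an empty counter and that empty all counters before halting.

We replace each edge by a path of three edges, the first with the old label and the others labeled skip. Then there are no loops, and any two vertices are joined by at most one edge. Moreover, the head of a test edge has no other incoming edge, and its outgoing edge is a skip. In particular, the two heads of a test are not adjacent.

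**Lemma 1** ([12]). *Counter programs compute all partial recursive functions. In particular, for every recursively enumerable set $W\subseteq\mathbb N$, some counter program without marks halts on input $N$ if and only if $N\in W$. There are such sets $W$ that are undecidable.*

**Lemma 2** ([13]). *There is a computable sequence of rationals in $(0,1)$ that converges to a noncomputable real number.*

**Lemma 3.** *Every nonnegative rational is the squared norm of a vector in $\mathbb Q^4$. Every rational symmetric positive definite matrix $K$ equals $U^\top U$ for some rational matrix $U$.*

**Proof.** The first claim follows from Lagrange's four-square theorem. For the second, write $K=L\Delta L^\top$ with $L$ rational and $\Delta$ rational, positive and diagonal. Apply the first claim to each diagonal entry, using disjoint sets of four coordinates. □

## 3. Main Results

We study the following method of [1], with $\lambda_n\equiv\lambda$.

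> **Algorithm 1: Gradient method with selection technique**
>
> Given $w_n$, choose an index $i(n)$ maximizing $\operatorname{dist}(w_n,S_i)$, and put
> $$z_n=P_{S_{i(n)}}w_n,\qquad q_n=G^*Gw_n .$$
> Stop if $w_n+q_n-z_n=0$. Otherwise set
> $$w_{n+1}=w_n-\tau_n(w_n+q_n-z_n),\qquad \tau_n=\gamma\,\frac{\|w_n-z_n\|^2+\|Gw_n\|^2}{\|w_n+q_n-z_n\|^2}.$$

**Remark 1.** By [1, Remark 1], the method stops exactly when $w_n\in\Omega$, and

$$\langle w_n+q_n-z_n,\,w_n-z\rangle\ge\|w_n-z_n\|^2+\|Gw_n\|^2\qquad(z\in\Omega).$$

If $w_n\notin\Omega$ and $w_{n+1}\in\Omega$, then taking $z=w_{n+1}$ gives $\gamma\ge1$. Hence, for $\lambda<2$, the method stops if and only if $w_0\in\Omega$.

We first show that the relaxation method can execute any counter program.

**Lemma 4.** *Fix a program with $D$ counters, let $m=D+3$, and let $\kappa\in(0,1)$ be rational with $\kappa^2>|1-\gamma|$. For every rational $\beta<1$ sufficiently close to $1$, there are a system, a computable sequence of rational points $x^{(N)}$, and a number $s_0>0$ with*

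$$s_0^2\in\mathbb Q,\qquad \gamma(2-\gamma)s_0^2<1-\kappa^2, \tag{3}$$

*such that the run of (2) from $x^{(N)}$ has the following properties, with constants independent of $N$.*

*(i) The normals $a_{f,j}$ are indexed by the edges $f$ and by $1\le j\le m$. For each edge $f$ traversed by the program on input $N$, the run makes $m$ steps, with leaders $a_{f,1},\dots,a_{f,m}$. The cosine of the leader exceeds both $s_0$ and the absolute cosines of all other normals by a fixed positive amount.*

*(ii) After $E$ edges, of which $F$ are marks, $\|x_{mE}\|\asymp\kappa^E\beta^F$.*

*(iii) If there is a halting vertex, then every halting computation ends at a positive multiple of one rational vector $h_0\neq0$, and $|\sigma(a,h_0)|<s_0$ for all normals $a$. Moreover, some vector $\bar x$ has negative inner product with $h_0$ and with every normal.*

**Proof.** Put

$$c=\frac{1-\gamma+\kappa^2}{(2-\gamma)\kappa},\qquad \chi=\frac{\max\{|c-\kappa|,\;c(1-\kappa)\}}{1-\kappa c}.$$

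We have $c>0$ and $(2-\gamma)\kappa(1-c)=(1-\kappa)(\kappa-1+\gamma)>0$. Thus $0<c<1$, which implies $\chi<1$. Fix $v^*\in\mathbb Q^m$ with

$$v_1^*>v_2^*>\dots>v_m^*>\max\{\kappa,\chi\}\,v_1^*>0. \tag{4}$$

Write $\eta=1-\beta$. The construction has a second small rational parameter $\delta>0$, which will be fixed before $\eta$.

*Step 1. Encoding the instructions.* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. For $0\le k\le D$, let $\xi_k$ be the coordinate functional of $e_{k+3}$ in the basis $e_1,v^*,e_3,\dots,e_m$, regarded as a row vector. Define

$$v(\mathbf N)=v^*+\eta\Big(e_3+\sum_{k=1}^D\beta^{N_k}e_{k+3}\Big),\qquad \ell_k=2\xi_k-(1+\beta)\xi_0 .$$

Then $\ell_ke_1=0$, and

$$\ell_kv(\mathbf N)=\eta^2\ \text{ if }N_k=0,\qquad \ell_kv(\mathbf N)\le-\eta^2\ \text{ if }N_k>0. \tag{5}$$

Assign a matrix $T_f$ to each edge $f$ as follows.

| Edge | $T_f$ |
|---|---|
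| $\mathrm{inc}_k$ | $I+(\beta-1)e_{k+3}\xi_k$ |
| $\mathrm{dec}_k$ | $I+(\beta^{-1}-1)e_{k+3}\xi_k$ |
| mark | $\beta I$ |
| $\mathrm{zero}_k$ | $I-\eta e_1\ell_k$ |
| the skip immediately after $\mathrm{zero}_k$ | $I+\eta e_1\ell_k$ |
| $\mathrm{pos}_k$ and all other skips | $I$ |

The matrices of $\mathrm{zero}_k$ and of the following skip are mutually inverse. Apply these matrices along a computation, and discard the scalar $\beta$ at each mark. The resulting *data vector* $v$ is always $v(\mathbf N)$ for the current counters, except at the head of a zero edge $f$, where it is $T_fv(\mathbf N)$. As $\eta\to0$, we have $T_f\to I$ and $v\to v^*$, uniformly in $\mathbf N$.

*Step 2. Realizing the matrices by projections.* Define a symmetric matrix $K$ with $m\times m$ blocks indexed by pairs of vertices. Let $J$ be the $m\times m$ matrix of ones.

- The diagonal blocks are $I$.
- For an edge $f$ from $p$ to $p'$, put $K_{pp'}=Z_fT_f^{-1}$ and $K_{p'p}=K_{pp'}^\top$, where
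$$Z_f=\frac{(1-\gamma)I+\kappa^2T_f^\top T_f}{(2-\gamma)\kappa}.$$
- For the two heads $p',p''$ of a test, put $K_{p'p''}=K_{p''p'}=cI+\delta(J-I)$.
- All other blocks are $cI$.

Our conventions on programs ensure that no block is assigned twice. At $\delta=\eta=0$, every off-diagonal block is $cI$, so $K$ is positive definite. It remains so for small $\delta,\eta$. By Lemma 3, there are rational matrices $U_p:\mathbb R^m\to\mathbb R^d$ with $U_p^\top U_{p'}=K_{pp'}$ for all $p,p'$.

For an edge $f$ from $p$ to $p'$, let $V_f=U_p-\kappa U_{p'}T_f$. Then

$$V_f^\top U_p=I-\kappa Z_f,\qquad V_f^\top V_f=I-2\kappa Z_f+\kappa^2T_f^\top T_f .$$

The definition of $Z_f$ gives

$$V_f^\top V_f=\gamma V_f^\top U_p=\frac{\gamma}{2-\gamma}\big(I-\kappa^2T_f^\top T_f\big). \tag{6}$$

For small $\eta$, this matrix is invertible. Let $a_{f,1},\dots,a_{f,m}$ be obtained from the columns of $V_f$ by Gram–Schmidt orthogonalization without normalization. These rational vectors are our normals.

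The orthogonal projector onto their span is $\Pi_f=V_f(V_f^\top V_f)^{-1}V_f^\top$, and (6) gives $\gamma\Pi_fU_p=V_f$. Since the $m$ normals are mutually orthogonal,

$$R_{a_{f,m}}\cdots R_{a_{f,1}}U_p=(I-\gamma\Pi_f)U_p=\kappa U_{p'}T_f . \tag{7}$$

Set $x^{(N)}=U_{\rm start}\,v(N,0,\dots,0)$. By (7), assertions (i) and (ii) will follow if $a_{f,j}$ leads, with the required margins, at

$$x_{f,j}(v)=R_{a_{f,j-1}}\cdots R_{a_{f,1}}U_pv$$

whenever the program takes the edge $f$ from $p$ with data vector $v$.

*Step 3. The unperturbed selection.* Call $\langle a,x\rangle/\|a\|$ the *score* of $a$ at $x$. The norm of $x_{f,j}(v)$ and all scores there are determined by $K$, the edge matrices and $v$. They are continuous in $(\delta,\eta,v)$ near $(0,0,v^*)$.

At $(0,0,v^*)$ we may identify $U_pe_l$ with $u_p\otimes e_l$, where the $u_p$ are unit vectors with pairwise inner products $c$. Then $a_{f,l}=(u_p-\kappa u_{p'})\otimes e_l$. All normals have the same length $\nu$, with $\nu^2=\gamma(1-\kappa c)$. Put $\rho=(1-\kappa c)/\nu$. By (6), $\gamma(2-\gamma)\rho^2=1-\kappa^2$.

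For a vertex $r$, the number $\langle u_p-\kappa u_{p'},u_r\rangle$ equals $1-\kappa c$ if $r=p$, equals $c-\kappa$ if $r=p'$, and equals $c(1-\kappa)$ otherwise. Hence the score of $a_{f,l}$ at $u_r\otimes e_l$ is $\rho$ if $f$ leaves $r$, and is at most $\chi\rho$ in absolute value otherwise. Also,

$$x_{f,j}(v^*)=\sum_{l<j}\kappa v_l^*\,u_{p'}\otimes e_l+\sum_{l\ge j}v_l^*\,u_p\otimes e_l .$$

At this point $a_{f,j}$ has score $\rho v_j^*$. The absolute score of another normal $a_{f',l}$ is at most

$$\kappa\rho v_1^*\ \text{ if }l<j,\qquad \rho v_l^*\ \text{ if }l>j,\qquad \chi\rho v_j^*\ \text{ if }l=j\text{ and }f'\text{ does not leave }p .$$

By (4), each bound is less than $\rho v_j^*$. The only remaining competitor is $a_{f',j}$, when $f$ and $f'$ are the two edges of a test.

Choose $s_0$ with rational square such that

$$\chi\rho v_1^*/\|v^*\|<s_0<\rho v_m^*/\|v^*\|. \tag{8}$$

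Then $s_0<\rho$, so (3) holds. Since $\|x_{f,j}(v^*)\|\le\|v^*\|$, the cosine of $a_{f,j}$ at this point exceeds $s_0$. These finitely many strict inequalities persist, with uniform margins, near $(0,0,v^*)$.

*Step 4. Resolving the tests.* Let $f,f'$ be the two edges of a test of $N_k$. Both competing scores are positive near $(0,0,v^*)$, so it suffices to compare them without absolute values.

First let $j\ge2$. At $\eta=0$ and $\delta>0$, the columns of each of $V_f,V_{f'}$ are still orthogonal and of length $\nu$. Furthermore,

$$V_{f'}^\top V_f=(1-2\kappa c+\kappa^2c)I+\kappa^2\delta(J-I),\qquad x_{f,j}(v^*)=U_pv^*-\sum_{l<j}v_l^*V_fe_l .$$

The score of $a_{f,j}$ is therefore $\rho v_j^*$, whereas that of $a_{f',j}$ is

$$\rho v_j^*-\frac{\kappa^2\delta}{\nu}\sum_{l<j}v_l^*<\rho v_j^* .$$

Fix a small $\delta>0$. For all sufficiently small $\eta$, this inequality and those of Step 3 hold with uniform margins for all data vectors. Thus an edge, once begun, is completed.

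Now let $j=1$. Both test matrices fix $e_1$, and $a_{f,1}=V_fe_1$. By (6), this normal has length $\nu$, and its score at $U_pv$ is exactly

$$\frac{v_1-\kappa^2\langle e_1,T_fv\rangle}{(2-\gamma)\nu}.$$

The score for $\mathrm{zero}_k$ minus the score for $\mathrm{pos}_k$ is thus $\kappa^2\eta\,\ell_kv/((2-\gamma)\nu)$. By (5), the correct edge wins, by an amount bounded away from zero independently of $\mathbf N$. This proves (i) and (ii).

*Step 5. The halting vertex.* Put $h_0=U_{\rm halt}\,v(\mathbf 0)$. No edge leaves the halting vertex. At $\delta=\eta=0$, all absolute cosines at $h_0$ are therefore bounded by the left side of (8). They stay below $s_0$ when $\delta$ and $\eta$ are chosen small enough.

Since $K$ is invertible, there is $\bar x$ with $U_p^\top\bar x=-(1,\dots,1)^\top$ for all $p$. Then $\langle h_0,\bar x\rangle<0$. Each $\langle a_{f,j},\bar x\rangle$ tends to $-(1-\kappa)$ as $\eta\to0$, so it is negative for small $\eta$. This proves (iii). □

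Next we attach an exit to the halting vertex. The exit accelerates gradually, so that its normals never lead too early.

**Lemma 5.** *In Lemma 4, suppose that there is a halting vertex. One can enlarge the space and add finitely many rational normals, preserving the leaders and the uniform gaps along all computations, so as to achieve either one of the following.*

*(a) If $\gamma\ge1$: the run from $h_0$ reaches the intersection of all the half-spaces after finitely many steps, each with a leader. This intersection has nonempty interior. If $\gamma=1$, the point reached is $0$.*

*(b) If $\theta$ is rational and $|1-\gamma|<\theta\le\kappa$: the leaders from $h_0$ onward are new normals*

$$b_0,\dots,b_{L-1},\ b_L,b_{L+1},\ b_L,b_{L+1},\ \dots,$$

*with gaps bounded away from zero. Each step of the periodic part multiplies the norm by $\theta$.*

**Proof.** For $0<s<1$, put

$$\varphi(s)=\sqrt{1-\gamma(2-\gamma)s^2},\qquad \psi(s)=\frac{1-\gamma s^2}{\varphi(s)} .$$

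Then $\varphi(s)>|1-\gamma|$. Also $|\psi(s)|<1$, because $\varphi(s)^2-(1-\gamma s^2)^2=\gamma^2s^2(1-s^2)$.

Let $\bar s=\gamma^{-1/2}$ in case (a), and define $\bar s$ by $\varphi(\bar s)=\theta$ in case (b). Its square is rational. We have $\bar s>s_0$ by (3), using $\kappa^2>\gamma-1$ in case (a) and $\theta\le\kappa$ in case (b). Moreover $\bar s<1$, except in case (a) with $\gamma=1$, where $\psi(s)=\sqrt{1-s^2}$. In every case $\sup_{s_0\le s<\bar s}|\psi(s)|<1$. We can therefore choose numbers with rational squares such that

$$s_0<s_1<\dots<s_L=\bar s,\qquad s_{k+1}|\psi(s_k)|<s_k\quad(k<L). \tag{9}$$

Let $X_0$ be the original space. For $0\le k\le L$, let $X_{k+1}=X_k\oplus\mathbb R^4$. By Lemma 3, choose a rational vector $g_k$ in the new summand with $\|g_k\|^2=(s_k^{-2}-1)\|h_k\|^2$. Define

$$b_k=h_k+g_k,\qquad h_{k+1}=R_{b_k}h_k=(1-\gamma s_k^2)h_k-\gamma s_k^2g_k .$$

For nonzero $z\in X_k$, we have

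$$\sigma(b_k,z)=s_k\,\sigma(h_k,z). \tag{10}$$

If $s_k<1$, then also $\|h_{k+1}\|=\varphi(s_k)\|h_k\|$ and

$$\sigma(h_{k+1},z)=\psi(s_k)\,\sigma(h_k,z),\qquad |\sigma(b_k,h_{k+1})|=\frac{|1-\gamma|s_k}{\varphi(s_k)}<s_k . \tag{11}$$

For nonzero $z\in X_j$ and $k\ge j$, (9)–(11) give

$$|\sigma(b_k,z)|\le s_k\prod_{l=j}^{k-1}|\psi(s_l)|\le s_j, \tag{12}$$

where the last inequality is strict if $k>j$. With $j=0$, this shows that the new normals do not disturb the computations, by Lemma 4(i).

At $h_j$, the normal $b_j$ has cosine $s_j$. Later normals have smaller absolute cosines by (12). Earlier normals $b_k$ have absolute cosines below $s_k$ by (11). The original normals have absolute cosines below $s_0$ by (11) and Lemma 4(iii). Hence $b_j$ leads at $h_j$ for $0\le j\le L$.

In case (a), $h_{L+1}=-g_L$. This vector is orthogonal to every normal except possibly $b_L$, and $\langle b_L,h_{L+1}\rangle=-\|g_L\|^2\le0$. It is zero if $\gamma=1$. Since $\psi(s_k)>0$ for $k<L$, (10) and (11) give $\langle b_k,\bar x\rangle<0$ for all $k$. Thus $\bar x$ is interior to every half-space.

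In case (b), add the normal $b_{L+1}=h_{L+1}-\theta^2h_L$. Let $\hat h,\hat h'$ be the unit vectors along $h_L,h_{L+1}$. Then $b_L$ and $b_{L+1}$ are positive multiples of $\hat h-\theta\hat h'$ and $\hat h'-\theta\hat h$, respectively. The reflection exchanging $\hat h$ and $\hat h'$ shows that

$$\sigma(b_{L+1},h_{L+1})=\bar s,\qquad |\sigma(b_{L+1},h_L)|<\bar s,\qquad R_{b_{L+1}}h_{L+1}=\theta^2h_L .$$

By (11), all other absolute cosines at $h_{L+1}$ are below $\bar s$, so $b_{L+1}$ leads there.

Finally, $b_{L+1}\in\operatorname{span}\{h_L,g_L\}$. For nonzero $z\in X_L$, this gives

$$|\sigma(b_{L+1},z)|=|\sigma(b_{L+1},h_L)|\,|\sigma(h_L,z)|\le|\sigma(b_L,z)|,$$

with strict inequality at $z=h_L$. Thus no earlier leader changes. The exit visits finitely many rays, so its gaps are bounded away from zero. □

**Theorem 1.** *Let $\lambda\in[2,4)$ be rational, and let $W\subseteq\mathbb N$ be recursively enumerable. There are rational half-spaces $C_1,\dots,C_t\subset\mathbb R^d$ with a common interior point, and a computable sequence of rational points $x^{(N)}$, with the following property. For $A=B=I$, $Q_i=C_i$ and $w_0=(x^{(N)},x^{(N)})$,*

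$$\text{Algorithm 1 stops}\iff N\in W .$$

*No tie occurs in the selection before stopping. If $\lambda=2$, the same equivalence holds with the bounding hyperplanes in place of the half-spaces.*

**Proof.** Apply Lemmas 4 and 5(a) to the program of Lemma 1. If $w_n=(x_n,x_n)\notin\Omega$, then $q_n=0$ and $\tau_n=\gamma$, so both components follow (2). If $N\notin W$, there is a leader at every step, and no iterate is feasible. If $N\in W$, the run reaches a positive multiple of $h_0$ and then a solution. □

**Corollary 1.** *Fix a rational $\lambda\in(0,4)$. For rational matrices, half-spaces and starting points, termination of Algorithm 1 is decidable if and only if $\lambda<2$. If $\lambda\ge2$, there is one problem on which no computable function of the bit length of $w_0$ bounds the length of all terminating runs.*

**Proof.** Use Remark 1, and Theorem 1 with an undecidable set $W$. The iterates can be computed exactly in rational arithmetic. A computable bound would therefore let us decide $W$ by running the method for that many steps. □

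In Theorem 1, the residual $Ax_n-By_n$ vanishes identically. To study the quantity plotted in [1], we use the fact that Algorithm 1 selects the same index for $C_i$ and $Q_i$. A small $y$-component can then be driven by the computation in the $x$-component.

We call (1) a *rational linear problem* if its spaces are Euclidean, its matrices are rational, and its sets are rational hyperplanes through the origin. Lemma 6 and Theorems 2 and 3 hold, with the same proofs, for the corresponding half-spaces.

**Lemma 6.** *Give each normal $a_i$ of a system a parity and a rational ratio $\theta_i\in(|1-\gamma|,1)$. Consider a family of infinite runs of (2) satisfying the following conditions, with constants common to the family.*

*(i) Every step has a leader, and the gaps are bounded away from zero.*

*(ii) The leader at step $n$ has the parity of $n$, and the leaders at steps $2k$ and $2k+1$ have the same ratio.*

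*(iii) $\|x_n\|\asymp\pi_n$, where $\pi_n$ is the product of the ratios of the first $n$ leaders.*

*Then there are a rational linear problem and a rational $y_0$ such that, for each of these runs, Algorithm 1 started at $(x_0,y_0)$ has first component $x_n$, has no ties, and satisfies*

$$\|Ax_n-By_n\|\asymp\operatorname{dist}(w_n,\Omega)\asymp\pi_n .$$

**Proof.** Let $C_i$ have normal $a_i$. Take $H_2=\mathbb R^5\times\mathbb R^5$, $H_3=\mathbb R^5$ and $A=0$, and let $B$ be the projection onto the second factor. For each ratio $\theta$, put

$$c_\theta=\frac{1-\gamma+\theta^2+\zeta^2\big(\theta^2-(1-\gamma)^2\big)}{(2-\gamma)\theta}.$$

At $\zeta=0$, the inequalities $|1-\gamma|<\theta<1$ give $|c_\theta|<1$. Fix a rational $\zeta>0$ so small that this remains true for all the ratios.

By Lemma 3, there are rational unit vectors $u_\theta,u'_\theta\in\mathbb R^5$ with first coordinates $c_\theta$ and $(1-\gamma)/\theta$, respectively. Set

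$$y^*=(e_1,\zeta e_1),\qquad y^\theta=(u_\theta,\zeta u'_\theta).$$

For an index $i$ with ratio $\theta$, let $(y,y')=(y^*,y^\theta)$ if its parity is even, and $(y,y')=(y^\theta,y^*)$ if it is odd. Let $Q_i$ have the normal

$$\tilde a_i=y-\theta y'-\gamma B^*By .$$

In both cases, direct calculation gives

$$\langle\tilde a_i,B^*By\rangle=0,\qquad \langle\tilde a_i,y\rangle=1-\theta c_\theta>0,$$

$$\|\tilde a_i\|^2=1-2\theta c_\theta+\theta^2+\zeta^2\big(\theta^2-(1-\gamma)^2\big)=\gamma(1-\theta c_\theta).$$

Hence $y-P_{Q_i}y=\tilde a_i/\gamma$, and

$$y-\gamma\,(y-P_{Q_i}y+B^*By)=\theta y'. \tag{13}$$

Take $y_0=\varepsilon y^*$, where $\varepsilon>0$ is rational and small. We claim that the first component is $x_n$ and that $y_n=\varepsilon\pi_ny$, where $y$ is the vector associated above with the leader at step $n$.

Assume this at step $n$, and let $a_i$ be the leader. By (i) and (iii), for $l\neq i$, the difference $\operatorname{dist}(x_n,C_i)^2-\operatorname{dist}(x_n,C_l)^2$ is at least a fixed positive multiple of $\pi_n^2$. On the other hand, $\operatorname{dist}(y_n,Q_l)^2\le\varepsilon^2(1+\zeta^2)\pi_n^2$. For a sufficiently small $\varepsilon$, independent of $n$ and of the run, Algorithm 1 therefore selects $i$.

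The vector $q_n=(0,B^*By_n)$ is orthogonal to $w_n-z_n$ and has norm $\|Gw_n\|$. Thus $\tau_n=\gamma$. The first component follows (2), and (13) and (ii) complete the induction.

Finally, $\|G\|=1$ and $0\in\Omega$, so

$$\varepsilon\zeta\pi_n=\|Gw_n\|\le\operatorname{dist}(w_n,\Omega)\le\|w_n\|\asymp\pi_n .$$

This proves the lemma. □

**Theorem 2.** *Let $\lambda\in(0,4)$, $\theta$ and $\theta'$ be rational, with $|1-\lambda/2|<\theta<\theta'<1$. Let $W\subseteq\mathbb N$ be recursively enumerable. There are a rational linear problem and a computable sequence of rational points $w^{(N)}$ such that Algorithm 1 started at $w^{(N)}$ has no ties and has a convergence factor $\varrho_N$, with*

$$\varrho_N=\theta\ \text{ if }N\in W,\qquad \varrho_N>\theta'\ \text{ if }N\notin W .$$

*In particular, for undecidable $W$, no algorithm distinguishes these two cases.*

**Proof.** Take the program of Lemma 1, adding an unused counter if necessary so that $m$ is even. Choose a rational $\vartheta\in(\theta',1)$ so close to $1$ that $\kappa=\vartheta^m$ satisfies $\kappa\ge\theta$ and $\kappa^2>|1-\gamma|$. Apply Lemmas 4 and 5(b).

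Give $a_{f,j}$ the parity of $j-1$ and the ratio $\vartheta$. Give $b_k$ the parity of $k$ and the ratio $\theta$. Conditions (i) and (ii) of Lemma 6 hold for the runs from all $x^{(N)}$.

Condition (iii) holds at the ends of edges by Lemma 4(ii), and between them because $\|x_n\|$ is nonincreasing. The first $L$ steps of the exit change $\|x_n\|/\pi_n$ by fixed factors, and the periodic part leaves it constant. Lemma 6 therefore applies. The limit of $\pi_n^{1/n}$ is $\theta$ if the program halts, and $\vartheta$ otherwise. □

Theorem 2 concerns a family of starting points. The next theorem shows that even a single convergence factor can be beyond computation.

**Theorem 3.** *For every rational $\lambda\in(0,4)$, there are a rational linear problem and a rational starting point for which Algorithm 1 has no ties and has a convergence factor $\varrho\in(0,1)$ that is not a computable real number.*

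**Proof.** Let $\omega_k\to\omega$ be the sequence of Lemma 2. Put $p_0=0$, and let $p_k=p_{k-1}+1$ if $p_{k-1}<k\omega_k$ and $p_k=p_{k-1}$ otherwise. For each $\varepsilon>0$ and all large $k$, an increment occurs when $p_{k-1}<(\omega-\varepsilon)k$, and none occurs when $p_{k-1}>(\omega+\varepsilon)k$. Since $0<\omega<1$, it follows that $p_k/k\to\omega$.

Take a nonhalting counter program without marks that computes the numbers $p_k$ in succession. Let it record $k$ and $p_k$ in two additional counters, which it only increments. After each of its instructions, insert a routine that moves each of these two counters to an empty spare counter and back, one unit at a time. The routine executes one mark for each unit of the counter recording $p_k$.

Call an original instruction together with its routine a *round*. If the recorded values are $k$ and $p$, the round traverses $\alpha p+\alpha'k+O(1)$ edges, exactly $p$ of which are marks. Here $\alpha,\alpha'$ are fixed positive integers. The lengths of the rounds tend to infinity and change by $O(1)$ from one round to the next. Hence each round is negligible compared with all earlier rounds together. The proportion of marks among the first $E$ edges thus tends to

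$$\mu=\frac{\omega}{\alpha\omega+\alpha'} .$$

This number is not computable, since $\omega=\alpha'\mu/(1-\alpha\mu)$.

Make $m$ even as before. Apply Lemma 4 with $\kappa=\vartheta^m$ and $\beta=b^m$, choosing first the rational $\vartheta<1$ and then the rational $b<1$ close enough to $1$. We may assume $\vartheta b>|1-\gamma|$. Give $a_{f,j}$ the parity of $j-1$. Give it the ratio $\vartheta b$ if $f$ is a mark, and $\vartheta$ otherwise.

Lemma 6 applies as in Theorem 2, and the convergence factor is $\varrho=\vartheta b^{\mu}$. If it were computable, so would be $\mu=\log(\varrho/\vartheta)/\log b$. □

**Remark 2.** In Theorems 2 and 3, $(x_n)$ is a run of (2), and $\operatorname{dist}(x_n,C)\asymp\|x_n\|$ for $C=\bigcap_iC_i$. Both theorems therefore hold for the factor $\lim_n\operatorname{dist}(x_n,C)^{1/n}$ of the relaxation method.

For hyperplanes, Theorem 2 is then best possible. Each $R_{a_i}$ is symmetric, fixes $C$, and has its singular values in $[|1-\gamma|,1]$. The factor, when it exists, must lie in that interval. Always answering the midpoint gives an error of at most $(1-|1-\gamma|)/2$. By Theorem 2, no algorithm guarantees a smaller error bound.

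**Remark 3.** For hyperplanes, the difficulty in (2) comes from the selection. Under cyclic control, one sweep is multiplication by a fixed rational matrix that fixes $C$ and preserves $C^\perp$. A run in $\mathbb R^d$ then terminates within $d$ sweeps or never, and in the latter case its factor is an algebraic number.

## 4. Conclusions

For constant rational parameters, the convergence theorem for Algorithm 1 cannot be supplemented by a general procedure that computes the convergence factor of a run. When $\lambda\ge2$, no procedure predicts termination either. Both obstructions already occur for linear constraints in finite dimension.

These statements concern exact arithmetic and prescribed starting points. They do not restrict upper estimates of the rate or stopping rules with a positive tolerance, and they do not address the anchored Algorithm 2 of [1]. We have not tried to minimize the dimension or the number of sets. We leave open whether termination from *every* starting point is decidable, and whether the worst convergence factor over all starting points is computable.
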